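\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Separated Inertial Iteration for Globally Accelerating Nonlinear Fixed-Point Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rule for choosing over-relaxation factors is presented that accelerates nonlinear and nonsmooth fixed-point iterations from every initial point. Let $f$ be a nonexpansive map of a Hilbert space. Suppose that, whenever $x=f(x)+b$ is solvable, $n$ plain iterations leave a residual of at most $R/n$ times the initial distance to a solution. It is proved that this assumption alone yields the residual $O(N^{-1-\gamma})$ after $N$ over-relaxed steps, where $\gamma\ge c/R^5$. The factors are fixed in advance, and neither momentum nor an objective function is used. If $R$ is replaced by any sequence tending to infinity, no $\gamma>0$ is possible. When the Jacobians of $I-f$ have numerical range in a sector of half-angle $\theta$, the method attains $\gamma\ge c\cos\theta$, which is optimal up to the absolute constant $c$. The result covers every finite composition of proximal operators and convex gradient steps.
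\end{abstract}

\section{Introduction}

Many algorithms in signal processing and optimization take the form of a {\em fixed-point iteration}
\begin{equation}\label{plain}
x^{(k+1)}=f(x^{(k)}),\quad k=0,1,2,\ldots.
\end{equation}
Gradient descent, ISTA, incremental gradient methods and cyclic projections are examples. A very cheap way to speed up (\ref{plain}) is over-relaxation,
\begin{equation}\label{inertial}
x^{(k+1)}=x^{(k)}+\omega_k\bigl(f(x^{(k)})-x^{(k)}\bigr),
\end{equation}
with factors $\omega_k$ fixed in advance. Following Wadayama and Takabe \cite{WT}, we call (\ref{inertial}) the {\em inertial iteration}. It stores no earlier iterate and uses $f$ as a black box.

Wadayama and Takabe raised the problem of choosing iteration dependent factors for a nonlinear $f$. They showed that reciprocals of Chebyshev roots accelerate (\ref{plain}) near a fixed point at which the Jacobian has real eigenvalues. Their analysis is local, and Chebyshev factors can diverge even for convex minimization \cite{APsurvey}. Global acceleration by factors alone has since been proved for iterations that minimize a convex function \cite{AP,GSW,BA,WMYZ}. For general nonexpansive maps, on the other hand, no deterministic method has a worst-case residual of smaller order than $1/N$ \cite{PR}. Which nonlinear iterations, then, can be accelerated globally?

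In this paper we show that the answer can be read off from the behavior of the plain iteration. If (\ref{plain}) has residual $O(1/n)$, uniformly under constant shifts of $f$, then suitable factors give the residual $O(N^{-1-\gamma})$. If $f$ is also a contraction with constant $1-1/\kappa$, periodic factors halve the error every $O(\kappa^{1-\gamma})$ steps, instead of every $O(\kappa)$ steps. We call the method the {\em separated inertial iteration}, because it only requires long steps to be far enough from each other.

Two facts take the place of linearization at the fixed point. First, an over-relaxed step acts like a random number of plain steps, up to errors that add in squares. Second, an orbit that kept oscillating could be averaged into an approximate orbit of a shifted map $f+b$ that violates the $O(1/n)$ bound. Hence the plain iteration removes the disturbance caused by a long step, with almost no increase of the residual.

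\section{Separated Inertial Iterations}

\subsection{Inertial iteration}

Let $\mathcal H$ be a real Hilbert space. Throughout the paper, $f:\mathcal H\to\mathcal H$ is {\em nonexpansive}, that is, $\|f(x)-f(y)\|\le\|x-y\|$. We write $G:=I-f$ and call $\|G(x)\|$ the {\em residual} at $x$. A plain step never increases the residual. For a fixed point $x^*$ we put $r_0:=\|x^{(0)}-x^*\|$. The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

A {\em schedule} is a sequence of positive integers $\omega_0,\ldots,\omega_{N-1}$. We lay it out on a time axis by setting
\[
t_k:=\omega_0+\cdots+\omega_{k-1},\qquad T:=t_N,
\]
so that step $k$ occupies the interval $[t_k,t_{k+1}]$. Let $X_t:=x^{(k)}$ for $t_k\le t<t_{k+1}$, and let $X_T:=x^{(N)}$. Define
\begin{equation}
V(t',t''):=\sum_{k:\ t_k<t'',\ t_{k+1}>t'}\omega_k(\omega_k-1)\|G(x^{(k)})\|^2 .
\end{equation}
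Plain steps contribute nothing to $V$. The first lemma says that $V$ controls the distance between the inertial iteration and a plain orbit. All proofs are in the Appendix.

\begin{lemma}\label{shadow}
For integers $0\le t'<t''\le T$ there is an integer $n\ge(t''-t')/2$ such that
\[
\|X_{t''}-f^n(X_{t'})\|^2\le 6V(t',t'').
\]
Moreover, $\|X_t-x^*\|^2\le r_0^2+V(0,t)$ for every fixed point $x^*$.
\end{lemma}

The task is therefore to keep $V$ small while making $T$ much larger than $N$.

\subsection{Ritt condition}

For $b\in\mathcal H$ let $f_b(x):=f(x)+b$. Its fixed points are the solutions of $G(z)=b$. Given $R\ge1$, we say that $f$ is {\em $R$-Ritt} if
\begin{equation}\label{ritt}
\|f_b^{\,n+1}(u)-f_b^{\,n}(u)\|\le\frac Rn\,\|u-z\|,\qquad n=1,2,\ldots,
\end{equation}
for all $b,u\in\mathcal H$ and every fixed point $z$ of $f_b$.

For a linear map the shift plays no role, and (\ref{ritt}) is the classical Ritt condition \cite{Nev,BS}. For example, a nonexpansive diagonalizable matrix with eigenvalues in $[0,1]$ is $R$-Ritt, where $R$ is the condition number of an eigenvector matrix. A gradient step of size $1/L$ on an $L$-smooth convex function is $1$-Ritt \cite{TV}, since a shift only adds a linear term to the function. Section~III gives nonlinear examples that are not gradients.

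For an orbit $y_t:=f^t(y_0)$, define the {\em chord speed} $v_s(t):=\|y_t-y_{t+s}\|/s$. It is nonincreasing in $t$, and $v_1(t)$ is the residual at $y_t$. Given $K\ge1$, we call $f$ {\em $K$-straightening} if every orbit satisfies
\begin{equation}\label{straight}
v_1(n)\le v_\tau(0)+\left(\frac{K\tau}{n}\right)^{1/7}v_1(0)
\end{equation}
for all $n\ge1$ and all $\tau\in\{1,2,4,8,\ldots\}$. In words, an orbit eventually moves hardly faster than its chords. The inequality is automatic when $K\tau\ge n$.

\begin{lemma}\label{rittlemma}
Every $R$-Ritt map is $K$-straightening with $K=CR^5$.
\end{lemma}

\begin{lemma}\label{smooth}
Let $f$ be $K$-straightening and let $0<\eta\le1/4$. For all $x,z\in\mathcal H$ and $n\ge1$,
\begin{equation}\label{smoothineq}
\|G(f^n(x))\|\le(1+2\eta)\|G(z)\|+\frac{32K}{\eta^7n}\|x-z\|.
\end{equation}
\end{lemma}

The point $z$ in (\ref{smoothineq}) need not be a fixed point. We will apply (\ref{smoothineq}) once on every time scale, so it is essential that the coefficient of $\|G(z)\|$ can be made close to one.

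\subsection{Separated inertial iteration}

Fix positive integers $\Lambda$ and $J$. Consider a schedule with $T=\Lambda16^J$ whose factors lie in $\{1,16,\ldots,16^{J-1}\}$. A step with factor $16^j$, $j\ge1$, is a {\em long step of level $j$}. The two end points $0$ and $T$ are treated as long steps of level $J$ and length zero. The schedule is {\em $(\Lambda,J)$-separated} if the intervals of any two different long steps, of levels $i$ and $j$, are at distance at least
\begin{equation}\label{sep}
\delta(i,j):=\Lambda\,8^{\max(i,j)}\,2^{\min(i,j)} .
\end{equation}
Thus factors $\omega\ge\omega'>1$ must be $\Lambda\omega^{3/4}(\omega')^{1/4}$ time units apart. This rule leaves room to save a power of $T$ in the number of steps.

\begin{lemma}\label{exist}
Let $\gamma:=1/(400\Lambda)$. For every $J\ge1$, a greedy construction gives a $(\Lambda,J)$-separated schedule with at most $3\Lambda16^{(1-\gamma)J}$ steps.
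\end{lemma}

Combining Lemmas \ref{shadow} and \ref{smooth} over all scales shows that separation implies global stability.

\begin{theorem}\label{stable}
There is an absolute constant $C_0$ with the following property. Let $f$ be $K$-straightening with a fixed point $x^*$, and let $\Lambda\ge C_0K$. For every $(\Lambda,J)$-separated schedule and every initial point,
\[
V(0,T)\le\frac{r_0^2}{100},\qquad
\max_{k}\|x^{(k)}-x^*\|\le1.01\,r_0,\qquad
\|G(x^{(N)})\|\le\frac{r_0}{20\cdot16^{J}} .
\]
\end{theorem}

\subsection{Acceleration of convergence}

We can now state the main result.

\begin{theorem}\label{main}
Let $f$ be $K$-straightening with a fixed point $x^*$. In particular, $f$ may be any $R$-Ritt map with a fixed point, with $K=CR^5$. Let $\Lambda\ge C_0K$ be an integer and let $\gamma=1/(400\Lambda)$.

(a) For every $N\ge48\Lambda$ there are $N$ factors, depending only on $\Lambda$ and $N$, such that for every initial point
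\begin{equation}
\|x^{(N)}-f(x^{(N)})\|\le\left(\frac{3\Lambda}{N}\right)^{1+\gamma}\|x^{(0)}-x^*\| .
\end{equation}
All iterates stay within distance $1.01\,r_0$ of $x^*$.

(b) Suppose that $f$ also has Lipschitz constant $1-1/\kappa$, where $\kappa\ge1$. Then there are periodic factors, depending only on $\Lambda$ and $\kappa$, with period $N\le150\,\kappa^{1-\gamma}$, such that for every initial point
\begin{equation}
\|x^{(\ell N)}-x^*\|\le2^{-\ell}\|x^{(0)}-x^*\|,\qquad \ell=1,2,\ldots.
\end{equation}
\end{theorem}

If $R$ is unknown, one may take $\Lambda=\lceil\ln\ln N\rceil$ in (a). The resulting schedules depend on $N$ only. They give the residual $o(1/(N\ln^pN))$ for every $p$ and every Ritt map with a fixed point.

The next theorem shows in what sense the hypothesis is sharp. By a {\em linear method} we mean any rule $x^{(k+1)}=x^{(0)}+\sum_{j\le k}c_{kj}G(x^{(j)})$ with predetermined real coefficients, which may depend on the horizon $N$. This includes (\ref{inertial}), momentum methods and Halpern's iteration.

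\begin{theorem}\label{sharp}
(a) A nonexpansive map $f$ is $R$-Ritt for some $R$ if and only if there are $\Lambda$ and $M$ with the following property. For all $J$ and $b$, every $(\Lambda,J)$-separated schedule applied to $f_b$ satisfies $\max_k\|x^{(k)}-z\|\le M\|x^{(0)}-z\|$ for every initial point and every fixed point $z$ of $f_b$.

(b) Let $0\le\theta<\pi/2$ and $0<\ell\le1$. For every linear method and every $N$ there is a nonexpansive map $f(x)=(1-\lambda)x$ on $\mathbb C=\mathbb R^2$, with $0<|\lambda|\le\ell$ and $|\arg\lambda|\le\theta$, which is $(1/\cos\theta)$-Ritt and satisfies
\[
\|G(x^{(N)})\|\ge\frac{\ell}{24}(N+1)^{-1-\cos\theta}\,r_0 .
\]

(c) Replace $R$ in (\ref{ritt}) by any positive sequence $R_n\to\infty$. Then for no $\gamma>0$ does a linear method guarantee the residual $O(N^{-1-\gamma})r_0$ on the resulting class.
\end{theorem}

Hence the best exponent for $R$-Ritt maps lies between $1+c/R^5$ and $1+1/R$.

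\section{Proximal Iteration}

In this section $\mathcal H=\mathbb R^d$. We give a condition that can be checked on the Jacobian, and under which $\gamma$ has the optimal order.

\subsection{Condition on the Jacobian}

A nonexpansive map is differentiable almost everywhere. Let $B(x):=I-f'(x)$ and $0\le\theta<\pi/2$. We call $f$ {\em $\theta$-sectorial} if, for almost every $x$,
\begin{equation}\label{sector}
|\operatorname{Im}w^HB(x)w|\le\tan\theta\,\operatorname{Re}w^HB(x)w\qquad\text{for all }w\in\mathbb C^d .
\end{equation}
The Jacobians may be nonsymmetric and may have complex eigenvalues.

\begin{theorem}\label{secthm}
If $f$ is nonexpansive and $\theta$-sectorial, then $(I+f)/2$ is $K$-straightening with $K=C/\cos\theta$.
\end{theorem}

Running (\ref{inertial}) on $(I+f)/2$ is the same as running it on $f$ with halved factors. Theorem \ref{main} therefore gives $\gamma\ge c\cos\theta$, independently of $d$. By Theorem \ref{sharp}(b), no linear method achieves $\gamma>\cos\theta$. We also obtain a global counterpart of the eigenvalue condition of \cite{WT} that is both necessary and sufficient.

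\begin{corollary}\label{dich}
Let $\Omega$ be a convex subset of the closed unit disc that contains $1$ and is symmetric about the real axis. Consider all nonexpansive maps, in all dimensions, that have a fixed point and whose Jacobians have numerical range in $\Omega$ almost everywhere. Predetermined inertial factors guarantee the residual $O(N^{-1-\gamma})r_0$ on this class for some $\gamma>0$ if and only if $1-\Omega$ lies in a sector $|\arg\lambda|\le\theta<\pi/2$.
\end{corollary}

The Ritt constant does not control $\theta$, so Theorem \ref{main} reaches beyond these classes. For example, let
\[
B_0=\begin{pmatrix}0&-2\\2&5\end{pmatrix}.
\]
This matrix is monotone, has eigenvalues $1$ and $4$, and violates (\ref{sector}) for every $\theta<\pi/2$. The maps $(I+\epsilon B_0)^{-1}$ share one Ritt constant, while their sector angles tend to $\pi/2$ as $\epsilon\to0$.

\subsection{Proximal gradient descent and longer compositions}

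Call a map {\em elementary} if it is the gradient of a convex function and is nonexpansive. Examples are:
\begin{itemize}
\item proximal operators of closed proper convex functions, including projections and soft shrinkage;
\item gradient steps of size at most $1/L$ on $L$-smooth convex functions;
\item affine maps $Ax+b$ with symmetric $A$ and $0\preceq A\preceq I$;
\item component-wise nondecreasing $1$-Lipschitz functions, such as $\tanh$.
\end{itemize}

\begin{corollary}\label{comp}
A composition $f$ of $m$ elementary maps is $\theta$-sectorial with $\tan\theta=m-1$. If it has a fixed point, Theorem \ref{main} applies to $(I+f)/2$ with $\Lambda\le Cm$ and $\gamma\ge c/m$.
\end{corollary}

The case $m=2$ contains proximal gradient descent and ISTA, with no smoothing of the shrinkage function. Larger $m$ covers cyclic projections and incremental gradient or proximal methods with a constant step. No common minimizer is required. This matters because the limit cycles of projections onto three or more sets admit no variational characterization \cite{BCC}.

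\section{Related Works}

Chebyshev factors for linear systems go back to Young \cite{Young}. Stable orderings, which spread out the long steps, were studied in \cite{LF,AGZ}. The local nonlinear theory is due to Wadayama and Takabe \cite{WT,TW}. For linear Ritt operators and polynomial acceleration we refer to Nevanlinna \cite{Nev}.

The closest global results concern convex minimization. Altschuler and Parrilo \cite{AP} and Grimmer, Shu and Wang \cite{GSW} discovered that long steps on many scales accelerate gradient descent. Our schedules borrow this idea. The silver exponent $\log_2(1+\sqrt2)$ of \cite{AP} was extended to the inner step sizes of proximal gradient descent by Bok and Altschuler \cite{BA}, and to (\ref{inertial}) for a single proximal operator by Wang, Ma, Yang and Zhou \cite{WMYZ}. Jeong and Hong \cite{JH} proved that the silver rate is sharp for gradient descent. These upper bounds all rest on inequalities between objective values. On their classes they give a much better exponent than Theorem \ref{main}, but they do not apply to general Ritt or sectorial maps.

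For arbitrary nonexpansive maps, constant factors in $(0,1)$ give the residual $O(N^{-1/2})$ \cite{CSV}. Halpern's iteration gives $O(1/N)$ \cite{Lieder}, which is optimal \cite{PR}.

Several tools below have classical origins. Lemma \ref{shadow} is an analogue, for factors larger than one, of Chernoff's $\sqrt n$ lemma \cite{Chernoff}; random walks also appear in \cite{CSV}. Inequality (\ref{zar}) is a form of Zarantonello's inequality \cite{Zar}. Lemma \ref{smooth} is modeled on Brezis's smoothing estimate for gradient flows \cite{Brezis}. Inequality (\ref{three}) is a variant of angle-boundedness \cite{BH}. The computation for Corollary \ref{comp} follows the one for products of orthogonal projections; see \cite{BS}. Theorem \ref{sharp}(b) is Szeg\H{o}'s Markov inequality at a corner \cite{Szego}, whose short proof is included.

\section{Conclusion}

A residual bound of order $1/n$ that is uniform under shifts can always be improved to $N^{-1-\gamma}$ by predetermined inertial factors. Acceleration by long steps thus needs no objective function, no differentiability and no good initial point.

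The results concern exponents. The proved value of $\gamma$ is extremely small, and no practical gain is claimed for these particular schedules. The order of $\gamma$ is settled for sectorial maps, but the gap between $R^{-5}$ and $R^{-1}$ for general Ritt maps remains open. We also do not know whether (\ref{ritt}) for $b=0$ alone would suffice.

\appendix

\subsection{Proof of Lemma \ref{shadow}}

Let $\omega\ge1$ and $x^+:=(1-\omega)x+\omega f(x)$. For every $w\in\mathcal H$,
\[
\|x^+-w\|^2=(1-\omega)\|x-w\|^2+\omega\|f(x)-w\|^2+\omega(\omega-1)\|G(x)\|^2 .
\]
Let $\xi$ be a geometric random variable, with $\Pr(\xi=j)=\omega^{-1}(1-\omega^{-1})^{j-1}$ for $j\ge1$. Its mean is $\omega$ and its variance is $\omega(\omega-1)$. Fix $y$ and put $\phi(j):=\|x-f^j(y)\|^2$. This function grows at most quadratically, and
\[
\omega\,\mathbb E\phi(\xi-1)=\phi(0)+(\omega-1)\,\mathbb E\phi(\xi).
\]
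Take $w=f^\xi(y)$ and use $\|f(x)-w\|^2\le\phi(\xi-1)$. This gives
\begin{equation}\label{onestep}
\mathbb E\|x^+-f^\xi(y)\|^2\le\|x-y\|^2+\omega(\omega-1)\|G(x)\|^2 .
\end{equation}
Summing (\ref{onestep}) with $y=x^*$ proves the second assertion.

Now let $X_{t'}=x^{(p)}$ and $X_{t''}=x^{(q)}$, with the indices given by the definition of $X_t$. Let $V'$ be the part of $V(t',t'')$ that comes from the steps $p\le k<q$. Take independent geometric variables $\xi_k$ with means $\omega_k$, and let $S:=\xi_p+\cdots+\xi_{q-1}$. Applying (\ref{onestep}) conditionally at each step gives
\[
\mathbb E\|x^{(q)}-f^S(x^{(p)})\|^2\le V' .
\]
We have $\mathbb ES=t_q-t_p$ and $\operatorname{Var}S\le(\mathbb ES)^2$. By Cantelli's inequality, $\Pr(S\ge\mathbb ES/2)\ge1/5$. Hence some integer $n'\ge(t_q-t_p)/2$ satisfies $\|x^{(q)}-f^{n'}(x^{(p)})\|^2\le5V'$. If $p=q$, this holds with $n'=0$.

Put $s:=t''-t_q$ and $n:=n'+s\ge(t''-t')/2$. Nonexpansiveness gives
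\[
\|x^{(q)}-f^n(x^{(p)})\|\le s\|G(x^{(q)})\|+\sqrt{5V'} .
\]
If $s>0$, then step $q$ is counted in $V(t',t'')$ and $s^2\le\omega_q(\omega_q-1)$. The Cauchy--Schwarz inequality completes the proof.

\subsection{Proof of Lemma \ref{rittlemma}}

Fix an orbit and let $v:=v_1(0)$, so that $\|y_i-y_j\|\le|i-j|v$.

{\em Step 1: the map is almost affine on averages of the orbit.} Put
\[
\Delta_{i,j}:=\|y_i-y_j\|^2-\|y_{i+1}-y_{j+1}\|^2\ge0 .
\]
By telescoping,
\begin{equation}\label{defect}
\sum_{t\ge0}\Delta_{i+t,j+t}\le(i-j)^2v^2 .
\end{equation}
For a finitely supported probability vector $p$, define
\[
y(p):=\sum_ip_iy_i,\qquad y^+(p):=\sum_ip_iy_{i+1},\qquad
\varepsilon(p):=\frac12\sum_{i,j}p_ip_j\Delta_{i,j}.
\]
Average the inequalities $\|f(u)-y_{i+1}\|^2\le\|u-y_i\|^2$ with weights $p_i$, and split each side into squared bias and variance. For every $u$ this gives
\begin{equation}\label{zar}
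\|f(u)-y^+(p)\|^2\le\|u-y(p)\|^2+\varepsilon(p).
\end{equation}

{\em Step 2: the oscillation is almost an orbit of a shifted map.} Fix integers $s\ge1$ and $m\ge R$. Let $L:=(m+3)s$ and $\sigma:=2s/L$. Let $\bar p$ be uniform on $\{0,\ldots,L-1\}$, and put $\bar y:=y(\bar p)$ and $\bar g:=\bar y-y^+(\bar p)$. For $0\le j\le(m+1)s$ define
\[
h_j:=y_j-\frac1{2s}\sum_{i=0}^{2s-1}y_{j+i},\qquad w_j:=\bar y+\sigma h_j .
\]
Let $p^j$ be obtained from $\bar p$ by moving all the mass on $\{j,\ldots,j+2s-1\}$ to $j$. Then $p^j$ is a probability vector on $\{0,\ldots,L-1\}$, and for $j<(m+1)s$,
\[
y(p^j)=w_j,\qquad y^+(p^j)+\bar g=w_{j+1}.
\]
Define $\mathcal E\ge0$ by
\[
\mathcal E^2:=L\,\varepsilon(\bar p)+\sum_{j<(m+1)s}\varepsilon(p^j).
\]
Induction using (\ref{zar}) shows that $\|f_{\bar g}^{\,j}(w_0)-w_j\|\le\mathcal E$ for $j\le(m+1)s$.

We next replace $\bar g$ by a nearby shift that has a fixed point. By Banach's theorem there is $z$ with $(L+1)z=\bar y+L\bar g+Lf(z)$. Put $b:=G(z)$. Then $z$ is a fixed point of $f_b$, and
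\[
\bar g-b=(z-\bar y)/L,\qquad f(z)-y^+(\bar p)=(1+1/L)(z-\bar y).
\]
Inequality (\ref{zar}) now gives $\|z-\bar y\|^2\le L\varepsilon(\bar p)\le\mathcal E^2$, and so $\|\bar g-b\|\le\mathcal E/L$. Since $(m+1)s\le L$, the orbit $u_j:=f_b^{\,j}(w_0)$ satisfies
\[
\|u_j-w_j\|\le j\|\bar g-b\|+\mathcal E\le2\mathcal E,\qquad j\le(m+1)s .
\]

{\em Step 3: the Ritt condition.} Since $\|h_0\|\le sv$, we have $\|w_0-z\|\le\sigma sv+\mathcal E$. Put $a:=ms$. By (\ref{ritt}), $\|u_a-u_{a+s}\|\le(R/m)(\sigma sv+\mathcal E)$. As $m\ge R$, it follows that
\[
\sigma\|h_a-h_{a+s}\|\le(R/m)\sigma sv+5\mathcal E .
\]
On the other hand,
\[
h_a-h_{a+s}=(y_a-y_{a+s})-\frac1{2s}\sum_{i=0}^{s-1}(y_{a+i}-y_{a+i+2s}),
\]
and this vector has norm at least $s\,v_s(a)-s\,v_{2s}(a)$.

Apply the same argument to the orbit started at $y_t$, whose initial residual is at most $v$. Writing $\mathcal E_t$ for the corresponding value of $\mathcal E$, we obtain
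\begin{equation}\label{scale}
v_s(t+ms)-v_{2s}(t+ms)\le\frac{Rv}m+\frac{5\mathcal E_t}{\sigma s},\qquad
\sum_{t\ge0}\mathcal E_t^2\le L^3v^2 .
\end{equation}
For the second inequality, note that by (\ref{defect}) each $\varepsilon(p)$ sums over $t$ to at most $L^2v^2/2$, and that the coefficients in $\mathcal E^2$ total at most $2L$.

{\em Step 4: summation over scales.} Suppose that $n\ge8R^5\tau$. For $s\in\{1,2,4,\ldots,\tau/2\}$ put
\[
\rho_s:=(R^5s/n)^{1/7},\qquad m:=\lceil R/\rho_s\rceil .
\]
Then $R\le m\le2R/\rho_s$ and $ms/n\le2\rho_s^6\le1/2$. Let $\bar v_s$ be the mean of $v_s(t)$ over the integers $t\in[n/2,n]$, of which there are at least $n/2$. Average (\ref{scale}) and use the Cauchy--Schwarz inequality, together with $L\le4ms$ and $1/\sigma\le2m$:
\[
\bar v_s-\bar v_{2s}\le\left(\frac Rm+120\,m^{5/2}\sqrt{\frac sn}\right)v\le C\rho_sv .
\]
The numbers $\rho_s$ form a geometric sequence. Summing over $s$ gives
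\[
v_1(n)\le\bar v_1\le\bar v_\tau+C(R^5\tau/n)^{1/7}v\le v_\tau(0)+C(R^5\tau/n)^{1/7}v .
\]
Thus (\ref{straight}) holds with $K=\max(8,C^7)R^5$. For $n<8R^5\tau$ it is automatic.

\subsection{Proof of Lemma \ref{smooth}}

Put $r:=\|G(z)\|$, $E:=\|x-z\|$ and $M:=K\eta^{-7}$. Comparison with the orbit of $z$ shows that the orbit of $x$ satisfies $v_\tau(t)\le r+2E/\tau$ for all $t$ and $\tau$. We prove
\[
v_1(n)\le(1+2\eta)r+32ME/n
\]
by induction on $n$. For $n\le2M$ it follows from $v_1(n)\le r+2E$.

For $n>2M$, let $n_1:=\lfloor n/2\rfloor\ge n/3$ and $n_2:=n-n_1\ge n/2$. Choose a power of two $\tau$ with $n_2/(2M)<\tau\le n_2/M$. Then $(K\tau/n_2)^{1/7}\le\eta$. Apply (\ref{straight}) to the orbit started at time $n_1$, and then the induction hypothesis:
\[
v_1(n)\le r+\frac{8ME}n+\eta\left((1+2\eta)r+\frac{96ME}n\right).
\]
Since $\eta\le1/4$, the right side is at most $(1+2\eta)r+32ME/n$.

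\subsection{Proof of Lemma \ref{exist}}

For $J\le4$, plain steps suffice. Let $J\ge5$ and $\beta:=1/(64\Lambda)$. We place intervals with integer end points in $[0,T]$, treating the levels $j=J-4,\ldots,1$ in this order. Let $F_j$ be the number of unit cells that are uncovered just before level $j$ is treated, so that $F_{J-4}=T$. At level $j$ we place
\[
n_j:=\lfloor\beta F_j16^{-j}\rfloor
\]
intervals of length $16^j$, each at the leftmost position allowed by (\ref{sep}). The $F_0$ cells left at the end become plain steps.

We first check that an allowed position always exists. For each completed level $i$ we have $F_{i-1}\ge(1-\beta)F_i\ge\frac34F_i$. Hence $F_i\le(4/3)^{i-j}F_j$ for $i\ge j$, and $T\le(4/3)^{J-j}F_j$.

Take the left end points of the $F_j$ uncovered cells as candidate starting points at level $j$. An interval of level $i>j$ excludes at most $16^j+2\delta(i,j)$ candidates. An interval of level $j$ excludes at most $2\cdot16^j+2\delta(j,j)$. In both cases the number is at most $4\delta(i,j)$. The points $0$ and $T$ together exclude at most $3\delta(J,j)=3T2^{j-J}$ candidates. The total is at most
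\[
4\Lambda\beta\sum_{i\ge j}2^{j-i}F_i+3T2^{j-J}
\le\left(\frac3{16}+3\Bigl(\frac23\Bigr)^4\right)F_j<F_j .
\]
So the construction never gets stuck.

It remains to count the steps. We have $\beta F_j16^{-j}\ge12^{J-j}/64\ge1$. Therefore $n_j\ge\frac12\beta F_j16^{-j}$, and $F_0\le(1-\beta/2)^{J-4}T$. Also $\sum_jn_j\le\beta F_0\sum_j12^{-j}\le F_0$. Consequently,
\[
N\le2F_0\le3Te^{-J/(128\Lambda)}\le3\Lambda16^{(1-\gamma)J},
\]
where the last inequality uses $128\ln16<400$.

\subsection{Proof of Theorem \ref{stable}}

Let $C_1$ be the absolute constant defined in (\ref{const}) below, and let $C_0:=20C_1$. For $1\le j\le J$ put
\[
a_j:=\frac{C_1Kr_0}{T}\Bigl(\frac52\Bigr)^{J-j},\qquad e_j:=16^ja_j .
\]
Note that $e_J=C_1Kr_0/\Lambda\le r_0/20$. We claim that
\begin{equation}\label{claim}
\|G(X_t)\|\le a_i\quad\text{whenever a long step of level $i$ starts at time $t>0$.}
\end{equation}
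This includes the case $t=T$, $i=J$. We argue by induction in time. Fix such $t$ and $i$, and assume (\ref{claim}) for all earlier long steps.

{\em Step 1: errors in a window.} Let $0<d\le t$, and suppose that all long steps counted in $V(t-d,t)$ have level at most $l$. These steps end in $(t-d,t]$. By (\ref{sep}), at most $1+d/(\Lambda16^j)$ of them have level $j$, and each of those contributes at most $e_j^2$. The sequences $e_j^2$ and $e_j^216^{-j}$ are geometric with ratios $40.96$ and $2.56$. Hence
\begin{equation}\label{window}
V(t-d,t)\le2e_l^2\left(1+\frac d{\Lambda16^l}\right).
\end{equation}
Taking $d=t$ and $l=J$ gives
\begin{equation}\label{total}
V(0,t)\le4e_J^2\le r_0^2/100 .
\end{equation}
By Lemma \ref{shadow}, all iterates up to time $t$ lie within $1.01\,r_0$ of $x^*$.

{\em Step 2: a chain of reference points.} Put $d_0:=0$ and $d_l:=\delta(i,l)$ for $1\le l\le J$. Separation from the point $0$ gives $d_J\le t$. Also $2\le d_{l+1}/d_l\le8$ for $1\le l<J$. By (\ref{sep}), every long step counted in $V(t-d_l,t)$ has level at most $l-1$.

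Let $z_J:=x^*$. For $l=J,\ldots,1$, apply Lemma \ref{shadow} to $[t-d_l,t-d_{l-1}]$. It gives an integer $n_l\ge d_l/4$, and we set
\[
z_{l-1}:=f^{n_l}(X_{t-d_l}).
\]
Let $E_l:=\|X_{t-d_l}-z_l\|$. Then $E_J\le2r_0$ and $E_{l-1}^2\le6V(t-d_l,t)$. No long step is counted in $V(t-d_1,t)$, so $z_0=X_t$.

{\em Step 3: the errors decay away from level $i$.} Let $q_l:=d_l/(\Lambda16^l)$. This equals $2^{i-l}$ for $l\ge i$ and $8^{i-l}$ for $l\le i$. For $1\le l<J$, inequality (\ref{window}) gives $E_l^2\le12e_l^2(1+8q_l)$. Therefore
\[
\frac{E_l}{d_l}\le\frac{a_l}\Lambda\,\frac{\sqrt{12(1+8q_l)}}{q_l}
\le\frac{11a_i}\Lambda\times
\begin{cases}(4/5)^{l-i},&l\ge i,\\[2pt] \bigl(5/(2\sqrt8)\bigr)^{i-l},&l\le i.\end{cases}
\]
For $l=J$ we have
\[
\frac{E_J}{d_J}\le\frac{2r_0\,2^{J-i}}T=\frac{2a_i}{C_1K}\Bigl(\frac45\Bigr)^{J-i}.
\]
Since $5/(2\sqrt8)<0.9$ and $\Lambda\ge20C_1K$, in all cases
\begin{equation}\label{decay}
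\frac{E_l}{d_l}\le\frac{2a_i}{C_1K}(0.9)^{|l-i|},\qquad1\le l\le J .
\end{equation}

{\em Step 4: smoothing along the chain.} Put $\eta_l:=\frac14(0.95)^{|l-i|/7}$. Apply Lemma \ref{smooth} with $x=X_{t-d_l}$, $z=z_l$ and $n=n_l$. By (\ref{decay}),
\[
\|G(z_{l-1})\|\le(1+2\eta_l)\|G(z_l)\|+\frac{256\cdot4^7}{C_1}\Bigl(\frac{18}{19}\Bigr)^{|l-i|}a_i .
\]
Now define the finite constant
\begin{equation}\label{const}
C_1:=256\cdot4^7\left(\sum_{k\in\mathbb Z}\Bigl(\frac{18}{19}\Bigr)^{|k|}\right)\prod_{k\in\mathbb Z}\Bigl(1+\tfrac12(0.95)^{|k|/7}\Bigr).
\end{equation}
Since $G(z_J)=0$, the recursion yields $\|G(X_t)\|=\|G(z_0)\|\le a_i$. This proves (\ref{claim}).

Finally take $t=T$. Inequality (\ref{total}) and Lemma \ref{shadow} give the first two assertions. The third follows from (\ref{claim}), because $a_J=16^{-J}e_J\le16^{-J}r_0/20$.

\subsection{Proof of Theorem \ref{main}}

(a) Let $J$ be the largest integer with $3\Lambda16^{(1-\gamma)J}\le N$. Then $J\ge1$ and
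\[
16^{J+1}>(N/(3\Lambda))^{1/(1-\gamma)}\ge(N/(3\Lambda))^{1+\gamma}.
\]
Run the schedule of Lemma \ref{exist}, and append plain steps until there are $N$ steps in total. The appended steps increase neither the residual nor the distance to $x^*$. Both claims follow from Theorem \ref{stable}.

(b) Note that $\Lambda^\gamma\le1.001$. If $\kappa<\Lambda$, then $\lceil\kappa\rceil\le3\kappa^{1-\gamma}$ plain steps halve the error. Otherwise, let $J\ge1$ be the smallest integer with $T=\Lambda16^J\ge3\kappa$. Then $16^J\le48\kappa/\Lambda$, so the schedule of Lemma \ref{exist} has
\[
N\le144\Lambda^\gamma\kappa^{1-\gamma}\le150\kappa^{1-\gamma}
\]
steps. By Lemma \ref{shadow} and Theorem \ref{stable}, for some $n\ge3\kappa/2$,
\[
\|x^{(N)}-x^*\|\le\|f^n(x^{(0)})-x^*\|+\sqrt{0.06}\,r_0\le\bigl(e^{-3/2}+\sqrt{0.06}\bigr)r_0\le r_0/2 .
\]
Repeating this schedule proves the claim.

\subsection{Proof of Theorem \ref{sharp}}

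(a) If $f$ is $R$-Ritt, then so is every $f_b$. Lemma \ref{rittlemma} and Theorem \ref{stable} give the property with $M=1.01$.

Conversely, assume the property with $M\ge1$. For $J\ge3$, consider the schedule with one factor $16^{J-2}$, starting at time $n_J:=T/4=64\Lambda16^{J-2}$, and with all other factors equal to one. It is $(\Lambda,J)$-separated. Start it at $u$. The iterates just before and after the long step lie within $\|u-z\|$ and $M\|u-z\|$ of $z$, respectively. Hence
\[
16^{J-2}\|f_b^{\,n_J+1}(u)-f_b^{\,n_J}(u)\|\le(M+1)\|u-z\| .
\]
Along a plain orbit the residual is nonincreasing and at most $2\|u-z\|$. Therefore (\ref{ritt}) holds for all $n$ with $R=1024\Lambda(M+1)$.

(b) Let $\mathcal L$ be the closed lens bounded by the two circular arcs from $0$ to $\ell$ that meet the segment $[0,\ell]$ at angles $\pm\theta$. Every nonzero $\lambda\in\mathcal L$ satisfies $|\lambda|\le\ell$, $|\arg\lambda|\le\theta$ and $|\lambda|^2\le\operatorname{Re}\lambda$. Thus $|1-\lambda|^2\le1-|\lambda|\cos\theta$, and
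\begin{equation}\label{lens}
|\lambda|\,|1-\lambda|^n\le\min\left\{\ell,\frac1{n\cos\theta}\right\}.
\end{equation}
In particular, $f(x)=(1-\lambda)x$ is $(1/\cos\theta)$-Ritt. A linear method gives $G(x^{(N)})=q(\lambda)x^{(0)}$, where $q$ is a polynomial of degree at most $N+1$ with $q(0)=0$ and $q'(0)=1$. Let $\mu:=\max_{\mathcal L}|q|$ and $\nu:=2-2\theta/\pi\le1+\cos\theta$.

The function $w(\lambda):=(\lambda/(\lambda-\ell))^{1/\nu}$ maps the exterior of $\mathcal L$ conformally onto the right half-plane, with $w(\infty)=1$. By the maximum principle,
\[
|q(\lambda)|\le\mu\left|\frac{1+w(\lambda)}{1-w(\lambda)}\right|^{N+1}\quad\text{outside }\mathcal L .
\]
On the circle $|\lambda|=\rho:=\frac\ell2(2N+2)^{-\nu}$, the points outside $\mathcal L$ satisfy $|w|\le1/(2N+2)$. Hence $|q|\le3\mu$ on the whole circle. Cauchy's estimate gives $1=|q'(0)|\le3\mu/\rho$, and so $\mu\ge\frac\ell{24}(N+1)^{-\nu}$.

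(c) Given $\gamma>0$, choose $\theta<\pi/2$ with $\cos\theta<\gamma$. Only finitely many $n$ satisfy $R_n<1/\cos\theta$. Choose $\ell\in(0,1]$ with $\ell\le R_n/n$ for all of them. By (\ref{lens}), the maps in (b) belong to the class, and they rule out the rate $N^{-1-\gamma}$.

\subsection{Proof of Theorem \ref{secthm}}

Replace $f$ by $(I+f)/2$, which is again $\theta$-sectorial. Define
\[
D(x,y):=\langle G(x)-G(y),x-y\rangle,\qquad
W(x,y):=\tfrac12\langle G(x)+G(y),x-y\rangle .
\]
After this replacement, $D(x,y)\ge\|G(x)-G(y)\|^2$.

{\em Step 1: a three-point inequality.} We show that, with $\Gamma=C/\cos\theta$,
\begin{equation}\label{three}
|W(x_1,x_2)+W(x_2,x_3)+W(x_3,x_1)|\le\Gamma\sum_{i<j}D(x_i,x_j).
\end{equation}
Condition (\ref{sector}) is closed and convex in $B(x)$. By mollification we may therefore assume that $G$ is smooth.

Let $p_1,p_2,p_3\in\mathbb R^2$ be unit vectors at mutual angles $2\pi/3$. Choose an affine map $p\mapsto\bar x+Pp$ that sends $p_i$ to $x_i$, and put $F(p):=P^TG(\bar x+Pp)$. The planar field $F$ is monotone. Its values of $D$ and $W$ at the points $p_i$ equal those of $G$ at the points $x_i$. Apply (\ref{sector}) to the vector whose real and imaginary parts are the columns of $P$. This gives
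\begin{equation}\label{curl}
|\operatorname{curl}F|\le\tan\theta\,\operatorname{div}F .
\end{equation}

Write the affine interpolant of $F$ at $p_1,p_2,p_3$ as $q+Sp+\lambda p^\perp$, where $S$ is symmetric and $p^\perp$ is $p$ rotated by $\pi/2$. The three nonnegative numbers $D(x_i,x_j)=\langle S(p_i-p_j),p_i-p_j\rangle$ determine $S$ linearly. Hence $\|S\|\le C\sum_{i<j}D(x_i,x_j)$. The left side of (\ref{three}) is the absolute value of the circulation of the interpolant around the triangle, which is $\frac{3\sqrt3}2|\lambda|$.

The field $\tilde F(p):=F(p)-q-\lambda p^\perp$ is monotone, and $\tilde F(p_i)=Sp_i$. For $\|p\|=1/4$, choose $i$ with $\langle\tilde F(p),p_i\rangle\ge\frac12\|\tilde F(p)\|$. Then
\[
\tfrac14\|\tilde F(p)\|\le\langle\tilde F(p),p_i-p\rangle\le\langle Sp_i,p_i-p\rangle\le\tfrac54\|S\| .
\]
By Green's theorem, the means of $\operatorname{curl}\tilde F$ and $\operatorname{div}\tilde F$ over the disc $\|p\|\le1/4$ are at most $40\|S\|$ in absolute value. We have $\operatorname{curl}F=\operatorname{curl}\tilde F+2\lambda$ and $\operatorname{div}F=\operatorname{div}\tilde F$. Averaging (\ref{curl}) over the disc gives $|\lambda|\le20(1+\tan\theta)\|S\|$, which proves (\ref{three}).

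{\em Step 2: summation along an orbit.} Let $g_t:=G(y_t)$ and $v:=\|g_0\|$. Put
\[
W_s(t):=W(y_t,y_{t+s}),\qquad Q_s:=\frac1s\sum_{t=0}^{n-1}W_s(t).
\]
Then $|W_s(t)|\le sv^2$. Also $\Delta_{t,t+s}=2D(y_t,y_{t+s})-\|g_t-g_{t+s}\|^2\ge D(y_t,y_{t+s})$, so (\ref{defect}) gives $\sum_tD(y_t,y_{t+s})\le s^2v^2$. Consider the identity
\[
2s(Q_s-Q_{2s})=\sum_{t=0}^{n-1}\bigl[W_s(t)+W_s(t+s)-W_{2s}(t)\bigr]+\sum_{t=0}^{s-1}\bigl[W_s(t)-W_s(t+n)\bigr].
\]
By (\ref{three}), the first sum is at most $6\Gamma s^2v^2$. The second is at most $2s^2v^2$. Summing over $s=1,2,4,\ldots,\tau/2$ gives
\[
Q_1-Q_\tau\le(3\Gamma+1)\tau v^2 .
\]

The inequality $D(y_t,y_{t+1})\ge\|g_t-g_{t+1}\|^2$ says that $\langle g_t,g_{t+1}\rangle\ge\|g_{t+1}\|^2$. Hence, for $t<n$,
\[
W_1(t)\ge\tfrac12\|g_t\|^2+\tfrac12v_1(n)^2,\qquad
\frac{W_\tau(t)}\tau\le\|g_t\|v_\tau(0)\le\tfrac12\|g_t\|^2+\tfrac12v_\tau(0)^2 .
\]
It follows that $v_1(n)^2\le v_\tau(0)^2+(K\tau/n)v^2$ with $K:=6\Gamma+2$. For $K\tau\le n$, taking square roots gives (\ref{straight}). For $K\tau>n$ it is automatic.

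\subsection{Proof of Corollary \ref{dich}}

If $1-\Omega$ lies in such a sector, Theorems \ref{secthm} and \ref{main} apply. Otherwise, fix any $\theta<\pi/2$. By convexity and symmetry, $1-\Omega$ contains $\{\lambda:|\lambda|\le\ell,\ |\arg\lambda|\le\theta\}$ for some $\ell\in(0,1]$. The real $2\times2$ matrix of multiplication by $1-\lambda$ is normal, so its numerical range is the segment joining $1-\lambda$ and $1-\bar\lambda$. The maps of Theorem \ref{sharp}(b) thus belong to the class, which forces $\gamma\le\cos\theta$. Now let $\theta\to\pi/2$.

\subsection{Proof of Corollary \ref{comp}}

Suppose first that the $m$ maps are smooth. Then $B(x)=I-A_m\cdots A_1$ with symmetric matrices $0\preceq A_i\preceq I$. For $w_0\in\mathbb C^d$, put $w_i:=A_iw_{i-1}$ and $h_i:=(I-A_i)w_{i-1}$. Then
\[
w_0^HB(x)w_0=\sum_iw_{i-1}^Hh_i+\sum_{j<i}h_j^Hh_i .
\]
Each $w_{i-1}^Hh_i$ is real and at least $\|h_i\|^2$. The last sum has real part $\frac12\|\sum_ih_i\|^2-\frac12\sum_i\|h_i\|^2$ and modulus at most $\frac{m-1}2\sum_i\|h_i\|^2$. Hence
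\[
\operatorname{Re}w_0^HB(x)w_0\ge\frac12\sum_i\|h_i\|^2,\qquad
|\operatorname{Im}w_0^HB(x)w_0|\le\frac{m-1}2\sum_i\|h_i\|^2 .
\]
This is (\ref{sector}) with $\tan\theta=m-1$.

In general, mollify each of the $m$ maps. The mollified maps are elementary, and their compositions converge uniformly to $f$. The Jacobians of these compositions are bounded, so they converge weakly-$*$ to $f'$. The closed convex condition (\ref{sector}) passes to this limit. Finally, $1/\cos\theta\le m$, so Theorem \ref{secthm} gives $K\le Cm$.

\end{document}
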